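# A SHORT PROOF OF THE WANG–VENKATESH FORMULA FOR MACHINE COMPLEXITY IN LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Wang and Venkatesh expresses the generalization error of gradient descent, at every epoch, as the training error plus a complexity penalty computable from the sample. The stated remainder is $\mathcal O(n^{-3\delta})$ when training on $n$ examples starts within $\mathcal O(n^{-\delta})$ of the best hypothesis. We give a short proof by leaving out one example. It needs only the mean value theorem, a geometric series, and Hoeffding's inequality. For a Lipschitz Hessian it improves the remainder to $\mathcal O(n^{-1-\delta})$. Read literally, the printed statement is false. The learning rate must be stable, an event of exponentially small probability must be set aside at very late epochs, and for $\delta>1/3$ the Hessian must be more than continuous. We give a counterexample for each point and, with these corrections, prove the theorem over its full range of epochs, initial hypotheses, and $\delta$.

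## 1 INTRODUCTION

Training error underestimates generalization error, and a criterion for machine size must account for the difference. For a fully trained machine the correction is given by Akaike's information criterion (AIC) [1] and its extension to misspecified models by Takeuchi [7]. Wang and Venkatesh [8, Theorem 1] found the correction at each epoch of gradient descent. Their criterion for choosing machine size and stopping time rests on this formula.

Their argument, published as a sketch, is the only one we know for the formula. It expands the error about the best hypothesis and estimates the bias and covariance of the empirical minimizer, using uniform convergence and von Mises expansions. It then replaces products of random Hessians by their limits, and finally replaces those limits by sample quantities.

All of these steps can be avoided. Deleting one example displaces the training trajectory, and the displacement obeys a contracting linear recursion. If the coefficients of the recursion are frozen at their values at the *last* epoch, its solution is a geometric series. That series is exactly the one in the penalty, already in its sample form.

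The ingredients have a history. Stone [6] obtained the penalty of a fully trained machine from leave-one-out cross-validation, and our proof carries his idea along the trajectory. The link between stability and generalization was developed by Bousquet and Elisseeff [2], among others, and Hardt, Recht, and Singer [3] derived stability from contraction of the gradient step. The closest technique is that of Luo, Ren, and Barber [5]. They approximate the leave-one-out iterates, uniformly in time, by a recursion with time-varying coefficients, assuming a Lipschitz Hessian that is well conditioned along the path. Yang and Chaudhari [9] study leave-one-out loss differences under gradient flow. Our contribution is the observation that a cruder approximation, with frozen coefficients, proves the Wang–Venkatesh formula directly and with a sharp remainder. We use no result from these papers.

## 2 THE LEARNING PROBLEM

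Examples $z_i=(x_i,y_i)$, $1\le i\le n$, are drawn independently from a distribution $P$. A machine of fixed size $d$ has parameter $\theta\in\Theta=[-1,1]^d$ and incurs loss $q(z,\theta)$ on the example $z$. Write $q_i(\theta)=q(z_i,\theta)$. The expected and empirical errors are
$$\mathcal E(\theta)=\int q(z,\theta)\,P(dz),\qquad \mathcal E_n(\theta)=\frac1n\sum_{i=1}^n q_i(\theta).$$
From a nonrandom initial hypothesis $\theta_0$, gradient descent at rate $\epsilon>0$ produces
$$\theta_{k+1}=\theta_k-\epsilon\nabla\mathcal E_n(\theta_k)\qquad(k\ge0).$$

## 3 GENERALIZATION ERROR

The generalization error at epoch $t$ is $\mathbb E\,\mathcal E(\theta_t)$, the expectation being over the sample. To define the penalty of [8], let $\Phi_n=\nabla^2\mathcal E_n$ and put
$$H=\Phi_n(\theta_t),\qquad g_i=\nabla q_i(\theta_t).$$
Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $H$ with eigenvalues $\lambda_1,\dots,\lambda_d$, and let $\nu_j=\frac1n\sum_i\langle e_j,g_i\rangle^2$. The penalty is
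$$C(n,d,t)=\frac1n\sum_{j=1}^d\frac{\nu_j}{\lambda_j}\left[1-(1-\epsilon\lambda_j)^t\right].$$
Since $[1-(1-\epsilon\lambda)^t]/\lambda=\epsilon\sum_{k<t}(1-\epsilon\lambda)^k$, we have
$$C(n,d,t)=\frac1{n^2}\sum_{i=1}^n\langle g_i,Sg_i\rangle,\qquad S=\epsilon\sum_{k=0}^{t-1}(I-\epsilon H)^k.\tag{1}$$
This form also defines the penalty when an eigenvalue vanishes. Set
$$R_t=\mathcal E(\theta_t)-\mathcal E_n(\theta_t)-C(n,d,t).$$
Theorem 1 of [8] asserts that, for fixed $0<\delta\le\frac12$, one has $\mathbb E R_t=\mathcal O(n^{-3\delta})$ uniformly over $t\ge0$ and over $\theta_0$ within $\mathcal O(n^{-\delta})$ of the minimizer of $\mathcal E$.

*On notation:* Gradients and Hessians are taken in $\theta$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(s)$ for the closed ball of radius $s$ about the origin. Implied constants never depend on $n$, the epoch, the index $i$, the initial hypothesis, or the sample.

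## 4 EFFECTIVE MACHINE COMPLEXITY

### 4.1 The Error at Each Epoch

The hypotheses of [8] are as follows.

**A1** The loss is $C^2$ in $\theta$, and its Hessian is continuous in $z$.

**A2** $\mathcal E$ has a unique minimizer $\theta^*$ in $\Theta$.

**A3** $\nabla^2\mathcal E$ is nonsingular near $\theta^*$.

**A4** $P$ is compactly supported.

As in [8, Section 5], we understand these to include that $\theta^*$ is interior to $\Theta$ and that $|q|$, $|\nabla q|$, and $\|\nabla^2q\|$ have a finite bound $L$ on $\operatorname{supp}P\times\Theta$. We may therefore differentiate under the integral. It follows that $\nabla\mathcal E(\theta^*)=0$ and that $\Phi=\nabla^2\mathcal E(\theta^*)$ is positive definite.

In [8] gradient descent is taken to converge, but no condition on the rate is stated. We use the standard one.

**A5** $\epsilon\|\Phi\|<2$.

For $0<\alpha\le1$, call the Hessian *$\alpha$-Hölder at $\theta^*$* if, for some constant $M$,
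$$\|\nabla^2q(z,\theta)-\nabla^2q(z,\theta^*)\|\le M|\theta-\theta^*|^\alpha\qquad(z\in\operatorname{supp}P,\ \theta\in\Theta).$$

**Theorem 1** *Assume A1–A5, and fix $0<\delta\le\frac12$ and $b>0$. There are a constant $c>0$ and events $G=G_n$, not depending on $t$ or $\theta_0$, with $\mathbb P(G^c)=\mathcal O(e^{-cn})$, such that*
$$\mathbb E\{\mathcal E(\theta_t)\mid G\}=\mathbb E\{\mathcal E_n(\theta_t)\mid G\}+\mathbb E\{C(n,d,t)\mid G\}+\rho,\tag{2}$$
*where, uniformly over all $t\ge0$ and all $|\theta_0-\theta^*|\le bn^{-\delta}$,*

*(a) $\rho=o(n^{-1})$;*

*(b) $\rho=\mathcal O(n^{-1-\alpha\delta})$ if the Hessian is $\alpha$-Hölder at $\theta^*$.*

*In particular, $\rho=\mathcal O(n^{-3\delta})$ for $\delta\le\frac13$ with no further assumption, and for $\delta>\frac13$ whenever $\alpha\ge3-1/\delta$. A Lipschitz Hessian suffices for every $\delta$.*

PROOF: Translate so that $\theta^*=0$. Replacing $q$ by $\epsilon q$ and the rate by $1$ preserves the trajectory and multiplies $R_t$ by $\epsilon$. We may thus assume $\epsilon=1$. By A5, $\|I-\Phi\|=1-3\gamma$ for some $\gamma>0$.

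*Step 1: The gradient step contracts.* Let
$$w(z,s)=\sup_{\theta\in\Theta\cap B(s)}\|\nabla^2q(z,\theta)-\nabla^2q(z,0)\|,\qquad w_n(s)=\frac1n\sum_iw(z_i,s).$$
Then $w\le2L$, and $\mathbb E\,w(z,s)\to0$ as $s\to0$ by bounded convergence. Fix $a>0$ with $B(a)\subset\Theta$ and $\mathbb E\,w(z,a)\le\gamma/2$. Let $G$ be the event
$$\|\Phi_n(0)-\Phi\|\le\gamma,\qquad w_n(a)\le\gamma,\qquad|\nabla\mathcal E_n(0)|\le\gamma a/2.$$
Hoeffding's inequality [4] states that an average of $n$ independent variables, each confined to an interval of length $\ell$, deviates from its mean by more than $s$ with probability at most $2e^{-2ns^2/\ell^2}$. Applied entrywise to these three averages, it gives $\mathbb P(G^c)=\mathcal O(e^{-cn})$. On $G$,
$$\|I-\Phi_n(\theta)\|\le1-\gamma\qquad(\theta\in B(a)).\tag{3}$$

*Step 2: Leave out one example.* Define a second trajectory, which does not depend on $z_i$, by
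$$\theta^i_0=\theta_0,\qquad\theta^i_{k+1}=\theta^i_k-\nabla\mathcal E_n(\theta^i_k)+\tfrac1n\nabla q_i(\theta^i_k).$$
Put
$$r=|\theta_0|+\gamma^{-1}\bigl(|\nabla\mathcal E_n(0)|+L/n\bigr),\qquad\eta=r+w_n(r).$$
For the rest of this step we work on $G$, where $r\le a$ for all large $n$. If $|\theta|\le r$, then (3) gives
$$|\theta-\nabla\mathcal E_n(\theta)|\le(1-\gamma)r+|\nabla\mathcal E_n(0)|\le r-L/n.$$
By induction, both trajectories remain in $B(r)$ forever.

The scaled displacement $u_k=n(\theta^i_k-\theta_k)$ satisfies
$$u_0=0,\qquad u_{k+1}=(I-H_k)u_k+\nabla q_i(\theta^i_k),$$
where $H_k$ is the average of $\Phi_n$ over the segment from $\theta_k$ to $\theta_k^i$. By (3), $|u_{k+1}|\le(1-\gamma)|u_k|+L$. Hence $|u_k|\le L/\gamma$ for all $k$.

Now fix $t$. Throughout $B(r)$, the matrix $\Phi_n$ is within $2w_n(r)$ of $H=\Phi_n(\theta_t)$, and $\nabla q_i$ is within $2Lr$ of $g_i=\nabla q_i(\theta_t)$. Therefore
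$$u_{k+1}=(I-H)u_k+g_i+\mathcal O(\eta).$$
Since $\sum_k\|I-H\|^k\le1/\gamma$, unrolling this recursion gives
$$u_t=Sg_i+\mathcal O(\eta).$$
By the mean value theorem, for some $\xi\in B(r)$,
$$n\bigl[q_i(\theta_t^i)-q_i(\theta_t)\bigr]=\langle\nabla q_i(\xi),u_t\rangle=\langle g_i,Sg_i\rangle+\mathcal O(\eta).$$
Sum over $i$, divide by $n^2$, and use (1):
$$\frac1n\sum_iq_i(\theta_t^i)=\mathcal E_n(\theta_t)+C(n,d,t)+\mathcal O(\eta/n).\tag{4}$$
Also $|\nabla\mathcal E|\le Lr$ on $B(r)$, because $\nabla\mathcal E(0)=0$. Thus
$$\mathcal E(\theta_t^i)=\mathcal E(\theta_t)+\mathcal O(\eta/n).\tag{5}$$

*Step 3: Take expectations.* On the whole sample space, let $D_i=\mathcal E(\theta_t^i)-q_i(\theta_t^i)$ if the $i$th trajectory stays in $B(a)$ through epoch $t$, and let $D_i=0$ otherwise. That trajectory is independent of $z_i$, so $\mathbb ED_i=0$. As $|D_i|\le2L$,
$$|\mathbb E\{D_i1_G\}|=|\mathbb E\{D_i1_{G^c}\}|\le2L\,\mathbb P(G^c).$$
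On $G$, equations (4) and (5) say that $R_t=\frac1n\sum_iD_i+\mathcal O(\eta/n)$. Consequently
$$\rho=\mathbb E\{R_t\mid G\}=\mathcal O\bigl(n^{-1}\mathbb E\eta+e^{-cn}\bigr).$$

It remains to bound $\mathbb E\eta$. The vectors $\nabla q_i(0)$ are independent and centered, so $\mathbb E|\nabla\mathcal E_n(0)|^2\le L^2/n$ and $\mathbb Er=\mathcal O(n^{-\delta})$. In the Hölder case, Jensen's inequality gives $\mathbb E\,w_n(r)\le M(\mathbb Er)^\alpha$, which proves (b). In general, for every $s>0$, Markov's inequality gives
$$\mathbb E\,w_n(r)\le\mathbb E\,w(z,s)+2L\,\mathbb P\{r>s\}\le\mathbb E\,w(z,s)+2L\,\mathbb Er/s.$$
Letting $n\to\infty$ and then $s\to0$ proves (a). ▌

The conditioning can be removed unless $R_t$ is exponentially large on the exceptional samples.

**Corollary 1** *Under the hypotheses of Theorem 1, formula (2) holds with ordinary expectations and the same remainder:*

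*(i) uniformly over any set of epochs and initial hypotheses on which $\sup\mathbb ER_t^2\le e^{o(n)}$.*

*If the iterates stay in $\Theta$, or are projected onto $\Theta$ after each step, it also holds:*

*(ii) uniformly over $0\le t\le c'n$, for some $c'>0$;*

*(iii) uniformly over all $t\ge0$, provided the penalty is clipped to $[-1,1]$.*

PROOF: On $G$ the iterates stay in $B(a)$, and $C(n,d,t)=\mathcal O(1/n)$ by (1) and (3). For large $n$, neither projection nor clipping has any effect there. It thus suffices to show that $\mathbb E\{|R_t|1_{G^c}\}$ is exponentially small.

In case (i) this follows from the Cauchy–Schwarz inequality. In case (ii), equation (1) gives $|R_t|\le2L+L(1+\epsilon L)^t$, and we take $c'=c/(2\ln(1+\epsilon L))$. In case (iii), $|R_t|\le2L+1$. ▌

### 4.2 Relation with AIC

On $G$ the gradient step is a contraction of $B(a)$ into itself. Hence $\theta_t$ converges to the minimizer $\hat\theta$ of $\mathcal E_n$ in that ball, and the limit does not depend on $\theta_0$. Take $\theta_0=\theta^*$ and $\delta=\frac12$, and let $t\to\infty$ in (2). For a Lipschitz Hessian, bounded convergence gives
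$$\mathbb E\{\mathcal E(\hat\theta)-\mathcal E_n(\hat\theta)\mid G\}=\frac1n\,\mathbb E\bigl\{\operatorname{tr}\bigl(\Phi_n(\hat\theta)^{-1}V_n\bigr)\bigm|G\bigr\}+\mathcal O(n^{-3/2}),$$
where $V_n=\frac1n\sum_i\nabla q_i(\hat\theta)\nabla q_i(\hat\theta)^{\top}$. This is Takeuchi's correction [7]. For the negative log-likelihood of a correctly specified regular model, both matrices tend to the Fisher information, and the correction is asymptotically Akaike's $d/n$. Equation (4) extends Stone's equivalence between this correction and cross-validation [6] to every epoch.

## 5 LIMITS OF VALIDITY

Theorem 1 differs from the printed statement in three respects: the event $G$, the smoothness required when $\delta>\frac13$, and Assumption A5. We now show that none of them can be dropped. These examples play no part in the proof above. Each satisfies A1–A4 with $d=1$ and $\theta^*=0$, and in each the loss depends on $z$ only through $y$.

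### 5.1 Exceptional Samples

**Proposition 1** *There is a bounded analytic square-law loss, satisfying A5 for all $\epsilon\le\frac13$, such that with $\theta_0=\theta^*$ and any such rate, $\sup_t|\mathbb ER_t|=\infty$ for every even $n$.*

PROOF: Let $y$ be uniform on $\{(3,0),(-1,1),(-1,-1)\}$ and let
$$q(y,\theta)=\tfrac12\bigl|y-(\cos\theta,\sin\theta)\bigr|^2.$$
Then $0\le q\le8$ and $\mathcal E(\theta)=\text{const}-\frac13\cos\theta$, so $\Phi=\frac13$. Since $|\nabla^2q|\le3$, equation (1) shows that $C(n,1,t)\ge0$ for every sample.

With probability at least $3^{-n}$, half the examples equal $(-1,1)$ and half equal $(-1,-1)$. On such a sample $\theta_t=0$ for all $t$, with $\lambda_1=-1$ and $\nu_1=1$. Hence
$$\mathbb ER_t\le8-3^{-n}\,\frac{(1+\epsilon)^t-1}{n},$$
which tends to $-\infty$ with $t$. ▌

The same argument applies to projected iterates. The bound diverges already along $t=Kn$ for a large integer $K$, so the range of epochs in Corollary 1(ii) is optimal up to the constant.

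### 5.2 Smoothness

**Proposition 2** *For every $0<\alpha\le1$ and $0<\delta\le\frac12$, there is a problem satisfying A1–A5, with an $\alpha$-Hölder Hessian and $|\theta_0|\le n^{-\delta}$, for which $|\mathbb ER_2|$ has exact order $n^{-1-\alpha\delta}$. This remains true after conditioning on any event whose complement has exponentially small probability.*

Thus Theorem 1(b) is sharp. When $\delta>\frac13$, any choice $\alpha<3-1/\delta$ shows that A1–A5 alone do not give the remainder $\mathcal O(n^{-3\delta})$.

PROOF: Let $y=\pm1$ with equal probability, let $\epsilon=\frac12$, and let
$$q(y,\theta)=F(\theta)-y\theta,\qquad F(0)=F'(0)=0,\quad F''(\theta)=1+|\theta|^\alpha.$$
Write $\bar y$ for the sample mean and put $m=|\theta_0|+|\bar y|$, so that $\mathbb Em^2=\mathcal O(n^{-2\delta})$. The first two iterates are
$$\theta_1=\tfrac12(\theta_0+\bar y)+\mathcal O(m^{1+\alpha}),\qquad\theta_2=\tfrac14(\theta_0+3\bar y)+\mathcal O(m^{1+\alpha}).$$

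Regard $\theta_2$ as a function $\psi(\bar y)$. Its derivative $\psi'=1-\frac14F''(\theta_1)$ is $\alpha$-Hölder in $\bar y$, and $\mathcal E(\theta_2)-\mathcal E_n(\theta_2)=\bar y\psi(\bar y)$. With $s=\bar y-y_1/n$, exchangeability and the mean value theorem give
$$\begin{aligned}
n\,\mathbb E\{\bar y\psi(\bar y)\}=n\,\mathbb E\{y_1\psi(\bar y)\}&=\tfrac n2\,\mathbb E\bigl\{\psi(s+\tfrac1n)-\psi(s-\tfrac1n)\bigr\}\\
&=1-\tfrac14\mathbb EF''(\theta_1)+\mathcal O(n^{-\alpha}).
\end{aligned}$$
On the other hand, (1) gives $nC(n,1,2)=\nu_1\bigl(1-\frac14F''(\theta_2)\bigr)$, where $\nu_1=\frac1n\sum_i(F'(\theta_2)-y_i)^2=1+\mathcal O(m^2)$. Subtracting, and using $\bigl||u|^\alpha-|v|^\alpha\bigr|\le|u-v|^\alpha$, we obtain
$$4n\,\mathbb ER_2=\mathbb E\left\{\left|\frac{\theta_0+3\bar y}4\right|^\alpha-\left|\frac{\theta_0+\bar y}2\right|^\alpha\right\}+o(n^{-\alpha\delta}).$$

If $\delta<\frac12$, take $\theta_0=n^{-\delta}$. Since $\mathbb E|\bar y|^\alpha\le n^{-\alpha/2}$, the right side is $(4^{-\alpha}-2^{-\alpha}+o(1))n^{-\alpha\delta}$.

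If $\delta=\frac12$, take $\theta_0=0$. The expectation on the right is $\bigl((3/4)^\alpha-2^{-\alpha}\bigr)\mathbb E|\bar y|^\alpha$. By the preceding upper bound and the central limit theorem, this has exact order $n^{-\alpha/2}$.

Finally, $R_2$ is bounded, so the conditioning changes its mean by an exponentially small amount. ▌

### 5.3 The Learning Rate

Let $y=\pm1$ with equal probability, $q(y,\theta)=\frac12(y-\theta)^2$, and $\theta_0=0$. Then $\Phi=1$ and $\theta_t=a_t\bar y$, where $a_t=1-(1-\epsilon)^t$. Direct substitution gives
$$R_t=a_t\bar y^2-\frac{a_t}n\bigl[1+(a_t^2-2a_t)\bar y^2\bigr].$$
For odd $n$, the coefficient $-\bar y^2/n$ of $a_t^3$ is negative on every sample. If $\epsilon>2$, then $|a_t|\to\infty$, and the mean of $R_t$ given any event of positive probability is unbounded in $t$. The threshold in A5 therefore cannot be raised.

## 6 CONCLUSIONS

The Wang–Venkatesh penalty is, to first order, the average increase in the loss on an example when that example is withheld from training. One contracting recursion shows this sample by sample. The formula for the generalization error then follows because the withheld example is independent of the machine trained without it.

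The argument also determines the accuracy of the formula. The remainder is $o(1/n)$ for a continuous Hessian and has sharp order $n^{-1-\alpha\delta}$ for an $\alpha$-Hölder one. Like the original, the theorem concerns a fixed machine size and nonrandom epochs. We make no claim about stopping times chosen from the data or about the separate consistency theorem in [8].

## References

[1] H. Akaike, "Information theory and an extension of the maximum likelihood principle," *Second International Symposium on Information Theory*, Eds. B. N. Petrov and F. Csáki, pp. 267–281, 1973.

[2] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Machine Learning Research*, vol. 2, pp. 499–526, 2002.

[3] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: stability of stochastic gradient descent," in *Proceedings of ICML*, 2016.

[4] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. American Statistical Association*, vol. 58, pp. 13–30, 1963.

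[5] Y. Luo, Z. Ren, and R. F. Barber, "Iterative approximate cross-validation," arXiv:2303.02732, 2023.

[6] M. Stone, "An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion," *J. Royal Statistical Society*, Series B, vol. 39, no. 1, pp. 44–47, 1977.

[7] K. Takeuchi, "Distribution of informational statistics and a criterion of model fitting" (in Japanese), *Suri-Kagaku*, no. 153, pp. 12–18, 1976.

[8] C. Wang and S. S. Venkatesh, "Criteria for specifying machine complexity in learning," in *Proceedings of COLT*, 1995.

[9] R. Yang and P. Chaudhari, "The dynamics of generalization in deep learning," arXiv:2504.16450, 2025.
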